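# How Many M-estimators Are Needed to Estimate a Regression Quantile

Claude

*Autonomous unpublished manuscript*

## Abstract

Smoothing the check loss over a window of width $h$ biases a regression quantile by order $h^2$ if the loss is to remain convex. In the one-sample problem, Kozek (2005) proposed to reduce this bias by combining several smoothed M-estimators. We determine the best that any such combination can do in regression. Suppose that there are at least two bounded covariates besides the intercept, and that the conditional distribution function has Hölder smoothness $s\ge2$. The conditional quantile need not be linear. With $m$ convex losses of the residual, each with window at least $h$, the minimax asymptotic bias has exact order

$$h^{\min\{2m,\ m+s-1,\ 2s\}}.$$

The lower bound covers all nonlinear functions of the population fits and all sequential choices of the losses. An explicit linear combination attains it. For sufficiently smooth distributions we also find the optimal order of bias for every window design and for the score function, and we show that simulation–extrapolation is rate-optimal among combinations of convex M-estimators when the response carries Gaussian noise.

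*AMS (2000) subject classification.* Primary 62G08; secondary 62G20, 62G35.

*Keywords and phrases.* Convex loss, extrapolation, M-estimators, minimax bias, Radon transform, regression quantiles, score function.

## 1 Introduction

Let $Y$ be a response and $X=(1,X_1,\dots,X_{d-1})^T$ a vector of covariates, with joint law $P$ and conditional cumulative distribution function (cdf) $F(y|x)$. For $p\in(0,1)$, the regression quantile $\beta(P)$ of Koenker and Bassett (1978) minimizes the expected check loss. It is the zero of

$$H(\beta)=E\,X\{F(X^T\beta|X)-p\},\tag{1}$$

and it is meaningful whether or not the conditional quantile is linear, cf. Angrist, Chernozhukov and Fernández-Val (2006).

Convolving the check loss with a kernel of width $h$ makes it differentiable and lowers the asymptotic variance. See Nadaraya (1964) and Azzalini (1981) for one sample, and Kaplan and Sun (2017), Fernandes, Guerre and Horta (2021) and He, Pan, Tan and Zhou (2023) for regression. A nonnegative kernel keeps the loss convex and leaves a bias of order $h^2$. A higher-order kernel reduces the bias to order $h^s$ when $F$ has smoothness $s$, but destroys convexity. He et al. (2023) avoid the nonconvex minimization by adding a Newton step to a convex fit.

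Kozek (2005) uses convex fits alone. In the one-sample problem he computes M-estimators for several fixed windows and extrapolates them to $h=0$, which gives estimators of the quantile and of the score function. He leaves the optimal window design open. Related uses of Richardson extrapolation appear in Schucany and Sommers (1977), in the simulation–extrapolation method of Cook and Stefanski (1994), and in the work of Bach (2021) on smoothed optimization. These papers analyse particular combinations. They do not say whether other losses, other quantile levels or nonlinear rules could do better.

In the present paper we answer this question. For $d\ge3$, bounded covariates and $s\ge2$, the least worst-case bias obtainable from $m$ convex M-estimators with windows at least $h$ is of order $h^\alpha$, where

$$\alpha=\min\{2m,\ m+s-1,\ 2s\}.\tag{2}$$

Each fit therefore contributes two orders as long as $m\le s-1$. There is a transition for $s-1<m<s+1$, after which further fits do not improve the order. The final order $2s$ is twice that of a higher-order kernel of width $h$. To attain it we extrapolate in the shape of the loss rather than in its width.

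The lower bound rests on the observation that a fit sees the distribution only through integrals along lines of one slope. We construct a law under which convexity keeps every such slope at a distance of at least order $h^2$ from the true one. We then add a function whose integrals vanish along all the fitted slopes. Such functions are classical in tomography, cf. Smith, Solmon and Wagner (1977). Comparing two inputs that yield the same information is also a standard argument, cf. Traub, Wasilkowski and Woźniakowski (1988).

Our lower bounds concern the population fits, which are the limits as $n\to\infty$ with the windows fixed. They apply to losses of the residual, and do not cover Newton corrections or covariate-dependent losses. For a correctly specified linear model we prove the lower bound of order $h^{2m}$, with compactly supported kernels. For $d=1$ we prove it only for a single symmetric kernel, as used in Kozek's examples.

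The paper is organized as follows. Section 2 states the main theorem. Sections 3 and 4 prove the lower and the upper bound. Section 5 treats window designs, noisy responses and the score function. Section 6 gives the asymptotic distributions of the combined estimators.

## 2 M-Estimators, Windows and Combination Rules

Fix $p$, $d$ and a real number $s\ge2$. Let $\|u\|_s$ be the usual Hölder norm. It bounds $u$, its derivatives up to order $\lceil s\rceil-1$, and the Hölder constant of the last derivative with exponent $s-\lceil s\rceil+1$. Write $f=\partial F/\partial y$, and let $e_0,\dots,e_{d-1}$ be the coordinate vectors.

Let $\mathcal P_s$ consist of the laws such that $|X_j|\le1$, $E|Y|\le L$, $\sup_x\|F(\cdot|x)\|_s\le L$, and (1) has a zero $\beta(P)$ with

$$D=E\,XX^Tf(X^T\beta(P)|X)\succeq L^{-1}I.$$

Here $L$ is fixed and sufficiently large in terms of $p,s,d$. Positive constants $c,C,h_0$ may depend on $p,s,d,L,m$ and on any fixed kernel.

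A *loss* is a convex function $\rho$ whose right derivative $\psi$ takes both signs and grows at most linearly. Its *fit* $T_\rho(P)$ is a minimizer of $E\{\rho(Y-X^T\beta)-\rho(Y)\}$, or equivalently a solution of $E\,X\psi(Y-X^T\beta)=0$. By Fubini's theorem,

$$E\{\psi(Y-y)|X=x\}=\psi(0)+\int\{1(z>0)-F(y+z|x)\}\,d\psi(z).\tag{3}$$

In particular, if $\psi=K-(1-p)$ for a cdf $K$, the fit solves

$$\int H(\beta+ze_0)\,dK(z)=0.\tag{4}$$

We need a notion of window that applies to every loss. We say that $\rho$ has *window at least $h$* if

$$\int_{|z-a|\le h}e^{-|z-a|}\,d\psi(z)\le\frac12\int e^{-|z-a|}\,d\psi(z)\qquad\text{for every }a.\tag{5}$$

The exponential weight prevents a kink from being offset by curvature placed far away. The usual examples satisfy (5).

**LEMMA 2.1** *Let $0<h\le1$.*

*(a) If $d\psi$ is a probability law on $[-1,1]$ with density at most $1/h$, the window is at least $h/30$.*

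*(b) If $K$ has a symmetric unimodal density that is continuous at $0$, then $K(z/h)-(1-p)$ has window at least $c_Kh$ for some $c_K>0$.*

*(c) Condition (5) is preserved by mixtures of translates of $d\psi$.*

**PROOF OF LEMMA 2.1.** In (a) the weight varies by a factor of at most $e^2$ on the support, and $e^2/15<1/2$.

In (b) choose $c\le1/20$ with $K'(7c)\ge K'(0)/2$. By symmetry we may take $a\ge0$. Everywhere on $[a-7ch,a-ch]$, the weighted density is at least $e^{-7/20}/2>1/3$ times its supremum on $[a-ch,a+ch]$. The first interval is three times as long as the second, which gives (5) with $ch$ in place of $h$.

Part (c) holds because (5) is linear in $d\psi$ and translation invariant. □

A *rule with $m$ fits* chooses losses $\rho_1,\dots,\rho_m$, each as an arbitrary function of the preceding fits, and reports an arbitrary function $S(P)$ of the $m$ fits. For fixed losses and a continuous function, the sample version converges to $S(P)$ whenever the fits are unique. Then $S(P)-\beta(P)$ is its asymptotic bias. Put

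$$B_m(h)=\inf_S\sup_{P\in\mathcal P_s}|S(P)-\beta(P)|,$$

where the infimum is over rules with $m$ fits whose losses all have window at least $h$.

**THEOREM 2.1** *Let $d\ge3$, $s\ge2$ and $m\ge1$, and let $\alpha$ be given by (2). Then*

$$ch^\alpha\le B_m(h)\le Ch^\alpha,\qquad 0<h\le h_0.$$

*The upper bound holds for every $d\ge1$. It is attained by a linear combination of fits whose losses are chosen in advance and satisfy $0\le\rho''\le1/h$.*

Thus a bias of order $h^r$, $0<r\le2s$, takes exactly $\max\{\lceil r/2\rceil,\lceil r-s+1\rceil\}$ fits. No fixed number of fits gives an order $r>2s$.

## 3 Perturbations That Leave the Fits Unchanged

Let $\Lambda$ be the logistic cdf, shifted so that $\Lambda(0)=p$. Put $g(y)=y^2/\{2(1+y^2)\}$, so that $0\le g<1/2$ and $|g'|\le1/2$. Under $P_0$, let $X_1,\dots,X_{d-1}$ be independent and uniform on $[-1,1]$, and let

$$F_0(y|x)=\Lambda\{y-x_1g(y)\}.$$

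The conditional $p$-quantile is zero, so $\beta(P_0)=0$. Since $L$ is large, $P_0$ satisfies the conditions of $\mathcal P_s$ with $L/2$ in place of $L$.

All laws in this section have positive conditional densities. Their population criteria are strictly convex and their fits are unique. For a measure $\nu$, let $\tilde\nu$ be the probability law proportional to $e^{-|y|}\nu(dy)$. The following lemma shows that no loss with a positive window recovers the slope under $P_0$.

**LEMMA 3.1** *Let $d\ge2$. Every fit has the form $T_\rho(P_0)=(a,b,0,\dots,0)^T$. If $\nu$ is the image of $d\psi$ under $z\mapsto a+z$, then*

$$c\int g\,d\tilde\nu\le b<\tfrac12.\tag{6}$$

*In particular, $b\ge ch^2$ if the window is at least $h$, where $h\le1$.*

**PROOF OF LEMMA 3.1.** The covariates $X_2,\dots,X_{d-1}$ are centred and independent of $(X_1,Y)$, which gives the form of the fit. By (3), the estimating equation for $X_1$ is

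$$\int\!\!\int_{-1}^1x\,\Lambda\big(y+x\{b-g(y+bx)\}\big)\,dx\,\nu(dy)=0.$$

Pairing $x$ with $-x$, we get

$$\int\!\!\int_0^1x^2\lambda(x,y)\{2b-g(y+bx)-g(y-bx)\}\,dx\,\nu(dy)=0,\tag{7}$$

where $\lambda(x,y)>0$ is the average of $\Lambda'$ between the two arguments.

The expression in braces is negative if $b<0$ and positive if $b\ge1/2$. Hence $0\le b<1/2$. Both arguments of $\Lambda$ are then within $1/2$ of $y$, so $ce^{-|y|}\le\lambda(x,y)\le Ce^{-|y|}$. The expression in braces is at most $3b-2g(y)$, and (6) follows from (7). Finally, (5) gives $\int g\,d\tilde\nu\ge g(h)/2$. □

Now let $d\ge3$ and fix a probability density $\varphi\in C_c^\infty(-1,1)$. Given numbers $b_1,\dots,b_k$ and a function $\chi\in C_c^\infty(-1,1)$, define

$$G(x,y)=\prod_{i=1}^k(\partial_x+b_i\partial_y)\{\varphi(x)\chi(y)\},\qquad R(a,b)=\int G(x,a+bx)\,dx.$$

Along a line of slope $b$, the operator $\partial_x+b\partial_y$ is a total derivative, so any term containing it integrates to zero. Writing each factor as $(\partial_x+b\partial_y)+(b_i-b)\partial_y$, we obtain

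$$R(a,b)=\prod_{i=1}^k(b_i-b)\int\varphi(x)\chi^{(k)}(a+bx)\,dx.\tag{8}$$

Take $N\ge\sup_x\|G(x,\cdot)\|_s$. Let $P_1$ have the covariate law of $P_0$ and conditional cdf

$$F_1(y|x)=F_0(y|x)+\eta\,x_2\,G(x_1,y)/N.\tag{9}$$

**LEMMA 3.2** *For a sufficiently small constant $\eta>0$ we have $P_1\in\mathcal P_s$ and*

$$c|R(0,0)|/N\le|\beta(P_1)|\le C|R(0,0)|/N.\tag{10}$$

*If $T_\rho(P_0)=(a,b,0,\dots,0)^T$ and $\int R(a+z,b)\,d\psi(z)=0$, then $T_\rho(P_1)=T_\rho(P_0)$.*

**PROOF OF LEMMA 3.2.** The perturbation is supported in $|y|<1$, where the density of $F_0$ is bounded below. So $F_1$ is a cdf with a positive density when $\eta$ is small. Independence and $EX_2^2=1/3$ give

$$E\{XX_2G(X_1,a+bX_1)\}=\tfrac16R(a,b)\,e_2.\tag{11}$$

Under $P_1$ we therefore have $|H(0)|=\eta|R(0,0)|/(6N)\le\eta/3$. On the unit ball the derivative of $H$ lies between $cI$ and $CI$. For small $\eta$ this proves that the zero exists and satisfies (10). The Hölder norm, $E|Y|$ and $D$ change by $O(\eta)$, so $P_1\in\mathcal P_s$.

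By (3) and (11), the estimating function of $\rho$ at $T_\rho(P_0)$ changes by a multiple of $\int R(a+z,b)\,d\psi(z)$. This proves the last assertion. □

We fix $u\in C_c^\infty(-1,1)$ such that $|u|\le1$, $u=1$ on some interval $[-\delta_0,\delta_0]$, and $\int y^ju(y)\,dy=0$ for $0\le j\le m$. To obtain it, take a narrow bump at zero and cancel its small moments by a function supported in $(1/2,1)$. For $k\le m+1$, the $k$-fold primitive $u_k$ of $u$ also belongs to $C_c^\infty(-1,1)$.

**PROOF OF THEOREM 2.1, LOWER BOUND.** Run the rule on $P_0$. Denote the losses it chooses by $\rho_i$ and their fits by $(a_i,b_i,0,\dots,0)^T$. Lemma 3.1 gives $ch^2\le b_i<1/2$.

If these losses have the same fits under $P_1$, then by induction the rule chooses the same losses under $P_1$ and gives the same answer. Its error is then at least $|\beta(P_1)|/2$ under one of the two laws.

*The exponents $2m$ and $2s$.* Take $k=m$ and $\chi(y)=\ell^su_m(y/\ell)$, where $0<\ell\le1$. By (8), $R(\cdot,b_i)=0$ for every $i$, so all the fits are unchanged. We may take $N=C\prod_i(1+b_i/\ell)$, while $R(0,0)=\ell^{s-m}\prod_ib_i$. Hence

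$$|\beta(P_1)|\ge c\,\ell^s\prod_{i=1}^m\frac{b_i}{\ell+b_i}.\tag{12}$$

The choices $\ell=1$ and $\ell=h^2$ give the bounds $ch^{2m}$ and $ch^{2s}$.

*The exponent $m+s-1$.* This is smaller than the other two only when $s-1<m<s+1$, which we now assume. Let $c_0\le\delta_0/2$ be a small constant. If $b_m>c_0$, then (12) with $\ell=1$ gives $ch^{2m-2}\ge ch^{m+s-1}$.

Suppose that $b_m\le c_0$. Let $\nu$ be the image of $d\psi_m$ under $z\mapsto a_m+z$, and let $\mu$ be the image of $\nu(dy)\varphi(x)\,dx$ under $(y,x)\mapsto y+b_mx$. Lemma 2.1(c) and (6) give

$$\tilde\mu[-h,h]\le\tfrac12,\qquad\tilde\mu(|y|>\delta_0)\le e\,\tilde\nu(|y|>\delta_0/2)\le Cc_0.$$

With $M=\int e^{-|y|}\,d\mu$, it follows that

$$\Big|\int u(y/h)\,d\mu\Big|\le e^hM/2,\qquad\int u\,d\mu\ge(1-Cc_0)M.$$

For small $c_0$ and $h_0$, the ratio $\theta=\int u(y/h)\,d\mu\big/\int u\,d\mu$ therefore satisfies $|\theta|\le3/4$. Take $k=m-1$ and

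$$\chi(y)=h^su_{m-1}(y/h)-\theta h^{s-m+1}u_{m-1}(y).$$

The first $m-1$ fits are unchanged by (8). So is the last one, because

$$\int R(a_m+z,b_m)\,d\psi_m(z)=h^{s-m+1}\prod_{i<m}(b_i-b_m)\int\{u(y/h)-\theta u(y)\}\,d\mu=0.$$

Since $s-m+1>0$, we may take $N=C\prod_{i<m}(1+b_i/h)$. By (10),

$$|\beta(P_1)|\ge c(1-\theta)h^{s-m+1}\prod_{i<m}\frac{b_i}{1+b_i/h}\ge ch^{s-m+1}h^{2(m-1)}=ch^{m+s-1}.\qquad\square$$

The perturbation (9) also preserves the law of $(X_1,Y)$, and hence the law of the residual of every fit used. The lower bound thus remains valid if the rule is told these laws. It cannot be avoided by studentizing or by adapting the losses to the residual density.

## 4 Combined M-Estimators

Let $k_0$ be a symmetric $C^\infty$ probability density supported on $[-6,6]$, bounded by $1/10$ and equal to $1/10$ on $[-1,1]$. Let $k_1$ be a symmetric $C^\infty$ function supported on $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,\lceil s\rceil-1$. For $0\le\tau\le1$ define

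$$K_\tau(z)=\int_{-\infty}^z\Big\{\frac{1-\tau}{h}k_0\Big(\frac yh\Big)+\frac{\tau}{h^2}k_1\Big(\frac y{h^2}\Big)\Big\}\,dy.$$

At $\tau=1$ this is a higher-order kernel of width $h^2$. We use it only for small $\tau$, where it is a cdf with window at least $h$.

1. Set $\tau_i=(i-1)h/(20m\sup|k_1|)$ for $i=1,\dots,m$.
2. Compute the fits $T_i$ for $\psi_i=K_{\tau_i}-(1-p)$.
3. Extrapolate to $\tau=1$ by reporting

$$S=\sum_{i=1}^mw_iT_i,\qquad w_i=\prod_{j\ne i}\frac{1-\tau_j}{\tau_i-\tau_j}.\tag{13}$$

For $h\le1/24$, the derivative of $K_{\tau_i}$ lies between $0$ and $3/(20h)$ and is supported on an interval of length $12h$. The losses are therefore convex, and they satisfy (5) because $0.3e^{12h}<1/2$. The weights are of order $h^{1-m}$, so the fits must be computed accurately. Theorem 6.2 shows that the sampling errors nevertheless cancel.

**LEMMA 4.1** *Let $\Psi(v,\tau)\in\mathbb R^d$ be of class $C^m$ on $\{|v|\le r\}\times[0,1]$. Assume that*

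$$\|D^{-1}\nabla_v\Psi-I\|\le\tfrac12,\qquad|D^{-1}\Psi(0,\tau)|\le r/4.$$

*Assume also that all partial derivatives of total order $j$, $1\le j\le m$, are bounded by $C\varepsilon_{j-1}$, where $\varepsilon_0=1$ and $\varepsilon_i\varepsilon_j\le\varepsilon_{i+j}$. Then $\Psi(\cdot,\tau)$ has a unique zero $v(\tau)$ in the ball, and $|v^{(m)}|\le C'\varepsilon_{m-1}$.*

**PROOF OF LEMMA 4.1.** The map $v\mapsto v-D^{-1}\Psi(v,\tau)$ is a contraction of the ball, with a fixed point of norm at most $r/2$. By the implicit function theorem, $v$ is of class $C^m$ and $v'$ is bounded.

Put $V(\tau)=(v(\tau),\tau)$ and differentiate $\Psi(V(\tau))=0$ a total of $j\ge2$ times. This expresses $\nabla_v\Psi\,v^{(j)}$ as a sum of terms

$$-\nabla^k\Psi\,[V^{(j_1)},\dots,V^{(j_k)}],\qquad k\ge2,\quad j_i\ge1,\quad j_1+\dots+j_k=j.$$

By induction each term is bounded by a constant times $\varepsilon_{k-1}\prod_i\varepsilon_{j_i-1}\le\varepsilon_{j-1}$. □

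**PROOF OF THEOREM 2.1, UPPER BOUND.** Put $H_\tau(\beta)=\int H(\beta+ze_0)\,dK_\tau(z)$. This is (1) with $F(\cdot|x)$ replaced by its convolution with the kernel, and it is affine in $\tau$. Taylor's formula for these convolutions gives

$$|H_1-H|\le Ch^{2s},\qquad|H_0-H|\le Ch^2,$$

$$|\nabla^jH_\tau|\le C\max\{1,h^{2(s-j)}\},\qquad|\nabla^j(H_1-H_0)|\le Ch^{\min\{2,s-j\}}\quad(j\le s).\tag{14}$$

The first bound in (14) holds for every fixed $j$; for $j>s$ the excess derivatives are placed on the kernels. The second uses that both kernels have mass one, mean zero and width $O(h)$.

Define

$$\Psi(v,\tau)=h^{-2}H_\tau(\beta(P)+h^2v),\qquad\omega(j)=\min\{2j,\ j+s-2,\ 2s-2\}.$$

Then $\Psi(0,\tau)=O(1)$, and $\nabla_v\Psi=D+O(h)$ on bounded sets. So the first two assumptions of Lemma 4.1 hold for a large fixed $r$ and small $h$.

By (14), for $j\ge1$,

$$|\nabla_v^j\Psi|\le Ch^{\min\{2j-2,\ 2s-2\}}\le Ch^{\omega(j-1)}.$$

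Also $|\partial_\tau\nabla_v^j\Psi|$ is at most $Ch^{\min\{2j,\ j+s-2\}}$ for $0\le j\le s$, and at most $Ch^{2s-2}$ for $j>s$. In both cases it is at most $Ch^{\omega(j)}$. Second derivatives in $\tau$ vanish.

The function $\omega$ is concave with $\omega(0)=0$, hence subadditive. Lemma 4.1 therefore applies with $\varepsilon_j=h^{\omega(j)}$. The zero $\beta_\tau=\beta(P)+h^2v(\tau)$ of $H_\tau$ satisfies

$$|d^m\beta_\tau/d\tau^m|\le Ch^{2+\omega(m-1)}=Ch^\alpha.$$

At $\tau_i$ the criterion is convex and has a positive definite Hessian at $\beta_{\tau_i}$, so $T_i=\beta_{\tau_i}$. The Lagrange remainder formula, applied to each coordinate, gives $|S-\beta_1|\le Ch^\alpha$. Finally, $|\beta_1-\beta(P)|\le C|H_1(\beta(P))|\le Ch^{2s}$. □

## 5 Window Designs and the Score Function

For very smooth laws it is enough to vary the width of one kernel, as Kozek (2005) does. Let $Z$ have a cdf $K$ as in Lemma 2.1(b), with finite moments $\kappa_j=EZ^j$ of all orders. Given distinct widths $h_1,\dots,h_m\in(0,h_0]$, let $T_i$ now be the fit for $K(z/h_i)-(1-p)$. Let $\pi$ be the vector polynomial of degree at most $m-1$ with $\pi(h_i^2)=T_i$.

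**THEOREM 5.1** *(a) If $s>2m$, then $\sup_{\mathcal P_s}|\pi(0)-\beta(P)|\le C\prod_ih_i^2$.*

*(b) If $d\ge3$, every rule whose $i$-th loss has window at least $h_i$ has worst-case error at least $c\prod_ih_i^2$.*

*(c) If each $d\psi_i$ is supported on $[-1,1]$, then (b) holds for $d\ge2$, even over the subclass of $\mathcal P_s$ with a linear conditional $p$-quantile.*

*(d) If $d=1$ and $K$ has compact support, every function of $T_1,\dots,T_m$ has worst-case error at least $c\prod_ih_i^2$.*

**PROOF OF THEOREM 5.1.** (a) For an even $C^2$ function $w$ we have

$$\frac{d}{dt}w(\sqrt t)=\frac12\int_0^1w''(r\sqrt t)\,dr.$$

Iterating this identity shows that $E\,H(\beta+\sqrt t\,Ze_0)$ has bounded continuous derivatives in $(\beta,t)$ up to order $m$, including at $t=0$. Apply Lemma 4.1 on a small ball about $\beta(P)$, with $t=h_0^2\tau$ and $\varepsilon_j=1$. The zero $\beta(t)$ has a bounded $m$-th derivative, and $\beta(h_i^2)=T_i$ by (4). The Lagrange remainder formula gives (a).

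(b) Use Lemma 3.1 and (12) with $\ell=1$.

(c) Run the rule on $P_0$, obtaining intercepts $a_i$ and slopes $b_i\ge ch_i^2$. Put $t=\eta\prod_ib_i$ for a small constant $\eta$. By monotonicity there is an $a\in[-t,t]$ such that

$$q(x_1)=F_0(a+tx_1|x)-p$$

has mean zero. Both $q$ and $A=E\,X_1q(X_1)$ are $O(t)$. Define $r_1,\dots,r_m$ by

$$\prod_{i=1}^m\Big(1-\frac z{b_i-t}\Big)=1+\sum_{k=1}^mr_kz^k.$$

Since $b_i-t\ge b_i/2$, we have $|Ar_k|\le C\eta$. Let $\mathcal L_k$ be the Legendre polynomial of degree $k$, scaled so that $E\,X_1^k\mathcal L_k(X_1)=1$, and put

$$W(x,y)=q(x)+A\sum_{k=1}^mr_k\mathcal L_{k+1}(x)(y-a-tx)^k.$$

By orthogonality, for all $a'$ and $b$,

$$E\,W(X_1,a'+bX_1)=0,\qquad E\,X_1W(X_1,a'+bX_1)=A\prod_i\Big(1-\frac{b-t}{b_i-t}\Big).\tag{15}$$

The equation of the $i$-th fit involves $F(y|x)$ only for $y\in I_i=[a_i-3/2,a_i+3/2]$. Each of $[1,4m+2]$ and $[-4m-2,-1]$ contains an open interval of length one that meets no $I_i$. Hence there is a smooth cutoff $\zeta$ that equals one on $[-1,1]$ and is constant on each $I_i$, with support and derivatives bounded independently of the rule. Set

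$$F_1(y|x)=F_0(y|x)-\zeta(y)W(x_1,y).$$

For small $\eta$ this defines a law in $\mathcal P_s$ with a positive conditional density. By (3) and (15), it has the same $m$ fits as $P_0$. Its conditional $p$-quantile is exactly $a+tx_1$, and $t\ge c\prod_ih_i^2$.

(d) Start from a fixed smooth cdf that has a positive density, equals $p$ at zero and is linear on $[-1,1]$. For small $h_0$ all its fits are zero. Write $\prod_i(h_i^2-t)=\sum_kr_kt^k$. Add $\eta\sum_kr_ky^{2k}/\kappa_{2k}$, multiplied by a fixed cutoff equal to one on $[-1,1]$. By (4) the fits do not change. The cdf at zero changes by $\eta\prod_ih_i^2$, and so the quantile moves by at least a constant times this amount. □

In the settings of Theorem 5.1, no fixed design of finitely many positive windows is consistent over $\mathcal P_s$.

A window may also be imposed by the data. Noise in the response biases regression quantiles, cf. Hausman, Liu, Luo and Palmer (2021), and in that case no window condition on the losses is needed.

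**COROLLARY 5.1** *Let $d\ge3$ and $s>2m$. Suppose that fits are computed from $(X,Y+hZ)$, where $h$ is small and known and $Z$ is an independent standard normal variable. Over all rules with $m$ fits and arbitrary losses, the minimax error for $\beta(P)$ on $\mathcal P_s$ has exact order $h^{2m}$. It is attained by polynomial extrapolation of regression quantiles in the noise variance.*

**PROOF OF COROLLARY 5.1.** Applying $\rho$ to the noisy response amounts to applying $E\rho(\cdot+hZ)$ to $Y$. By Lemma 2.1(b) and (c), this loss has window at least $ch$, so Theorem 5.1(b) gives the lower bound. For the upper bound, add normal noise to reach total variances $h^2,2h^2,\dots,mh^2$, and apply Theorem 5.1(a). □

We turn to the score function. Its regression analogue is

$$J(P)=-D^{-1}E\,Xf'(X^T\beta(P)|X),$$

which for $d=1$ is the value of $-f'/f$ at the $p$-quantile.

**THEOREM 5.2** *Let $d\ge3$, $m\ge2$ and $s>2m$. Over rules with $m$ fits and windows at least $h\le h_0$, the minimax error for $J(P)$ on $\mathcal P_s$ has exact order $h^{2m-2}$. It is attained by $2\pi'(0)/\kappa_2$, with $h_i=\sqrt i\,h/c_K$.*

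**PROOF OF THEOREM 5.2.** The path in the proof of Theorem 5.1(a) has $\beta'(0)=\kappa_2J(P)/2$. At the nodes it differs from its Taylor polynomial of degree $m-1$ by $O(h^{2m})$. The weights defining $\pi'(0)$ are $O(h^{-2})$, which proves the upper bound.

For the lower bound use (9) with $k=m+1$, $\chi=u_{m+1}$ and a constant $N$. Here $b_1,\dots,b_m$ are the fitted slopes and $b_{m+1}\in(0,1/2)$ is a constant to be chosen. The fits are unchanged, and $R(a,b)=\prod_{i\le m+1}(b_i-b)$ near the origin.

Direct calculation shows that $J(P_0)$ has coordinates $1$ and $0$ along $e_1$ and $e_2$. Since $R$ is locally free of $a$, identity (11) shows that $E\,Xf'(0|X)$ is the same under both laws. The matrix $E\,XX^Tf(0|X)$ changes by

$$\gamma(e_1e_2^T+e_2e_1^T),\qquad\gamma=\eta\,\partial_bR(0,0)/(6N).$$

The expression defining $J$, evaluated at $\beta=0$, therefore changes by at least $c|\gamma|$. This expression is Lipschitz in $\beta$ near zero, so (10) gives

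$$|J(P_1)-J(P_0)|\ge\Big(c\sum_{i=1}^{m+1}\frac1{b_i}-C\Big)\prod_{i=1}^{m+1}b_i,$$

with constants that do not depend on $b_{m+1}$. Choose $b_{m+1}\le c/C$. The right side is then at least $cb_{m+1}\prod_{i<m}b_i$, which is of order at least $h^{2m-2}$. □

## 6 Asymptotic Theory

Let $E_n$ denote the average over an independent sample of size $n$ from a fixed $P\in\mathcal P_s$. Sample fits are defined with $E_n$ in place of $E$. The ordinary sample regression quantile has asymptotic covariance

$$\Sigma_0=D^{-1}E\big[XX^T\{1(Y\le X^T\beta(P))-p\}^2\big]D^{-1}.$$

We first show that extrapolation with a normal kernel keeps the variance reduction that motivated Kozek's proposal. The expansion below is the familiar one, cf. Fernandes et al. (2021). What needs checking is its sign, since the weights are not all positive.

**THEOREM 6.1** *Let $m\ge2$ and $s>2m$. Let $K$ be standard normal and $h_i=h\sqrt{t_i}$, with fixed distinct $t_i>0$. For each sufficiently small fixed $h$, the sample version $\hat\pi(0)$ satisfies $\sqrt n\{\hat\pi(0)-\pi(0)\}\to N(0,\Sigma_h)$ in distribution. Moreover,*

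$$\Sigma_h=\Sigma_0-AhD^{-1}+O(h^2),$$

*where $A>0$ depends only on $t_1,\dots,t_m$.*

**PROOF OF THEOREM 6.1.** Write $\pi(0)=\sum_iw_iT_i$. Each loss is convex, with a bounded smooth derivative and a positive definite population Hessian $D_i$. Its sample fit is therefore asymptotically linear with influence function $D_i^{-1}X\psi_i(Y-X^TT_i)$, cf. Niemiro (1992). This gives normality.

We have $D_i=D+O(h^2)$ and $T_i=\beta(P)+O(h^2)$. Since $d\psi_i$ has mass one and $f$ is bounded, replacing $T_i$ by $\beta(P)$ changes the bounded variable $\psi_i(Y-X^TT_i)$ by $O(h^2)$ in $L^1$. With $K_*(z)=\sum_iw_iK(z/\sqrt{t_i})$, it follows that

$$\Sigma_h=D^{-1}E\Big[XX^T\Big\{K_*\Big(\frac{Y-X^T\beta(P)}h\Big)-1+p\Big\}^2\Big]D^{-1}+O(h^2).$$

For $\iota(z)=1(z>0)$,

$$(K_*-1+p)^2-(\iota-1+p)^2=-K_*(1-K_*)+(2p-1)(K_*-\iota).$$

The last term is odd. The expansion follows with

$$A=\int K_*(1-K_*)\,dz=\frac1{2\pi}\int\frac{1-\phi(\xi)^2}{\xi^2}\,d\xi,\qquad\phi(\xi)=\sum_iw_ie^{-t_i\xi^2/2}.$$

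Here $\phi(\xi)$ is the value at zero of the polynomial that interpolates $e^{-t\xi^2/2}$ at the $t_i$. For $\xi\ne0$, divided differences of order $k$ of this function have sign $(-1)^k$. Every term of Newton's formula at zero is thus positive, and so is the remainder. Hence $0<\phi(\xi)<1$ and $A>0$. □

A single fit with a fixed nonnegative kernel generally needs $h=o(n^{-1/4})$ for its bias to be negligible. The estimator of Section 4 permits $h=o(n^{-1/(2\alpha)})$, which becomes $h=o(n^{-1/(4s)})$ when $m\ge s+1$.

**THEOREM 6.2** *Let $m\ge2$ and $s\ge2$, and let $h=h_n$ satisfy $nh^4\to\infty$ and $nh^{2\alpha}\to0$. Then the sample version $\hat S$ of (13) satisfies $\sqrt n\{\hat S-\beta(P)\}\to N(0,\Sigma_0)$ in distribution.*

**PROOF OF THEOREM 6.2.** Put $\hat H_\tau(\beta)=E_nX\{1-p-K_\tau(Y-X^T\beta)\}$, and form $\hat\Psi$ from it as in Section 4. At $v=0$, the difference $\hat\Psi-\Psi$ and its $\tau$-derivative are $O_P(n^{-1/2}h^{-2})=o_P(1)$.

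For $j\ge1$, the summands of $\nabla_v^j\hat\Psi$ and $\partial_\tau\nabla_v^j\hat\Psi$ are bounded by $Ch^{-2}$. Their variances are also at most $Ch^{-2}$, because the narrow kernel contributes with probability $O(h^2)$, while the wide kernel contributes at most $Ch^{-1}$. Apply Bernstein's inequality on a grid of mesh $n^{-2}$ in $\{|v|\le r\}$, and use the bound on the next derivative between grid points. It follows that these derivatives differ from their expectations, uniformly and with probability tending to one, by at most $C\delta_n$, where

$$\delta_n=\{\log n/(nh^2)\}^{1/2}\to0.$$

Lemma 4.1 thus applies to $\hat\Psi$ with $\varepsilon_j=\max\{h^{\omega(j)},\delta_n\}$. Let $\hat\beta_\tau$ be the resulting zero of $\hat H_\tau$. By convexity the sample fits are the $\hat\beta_{\tau_i}$, and

$$|\hat S-\hat\beta_1|\le C(h^\alpha+h^2\delta_n)=o(n^{-1/2}).$$

Also $0=\hat H_1(\beta(P))+\{D+o_P(1)\}\{\hat\beta_1-\beta(P)\}$. The difference

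$$\hat H_1(\beta(P))-E_nX\{1(Y\le X^T\beta(P))-p\}$$

has mean $O(h^{2s})$ and variance $O(h^2/n)$, so it is $o_P(n^{-1/2})$. The central limit theorem completes the proof. □
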